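# Which Orders of Actions Can Be Optimal in a Two-State Bandit with Dependent Arms?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with an infinite horizon chooses repeatedly among $N$ actions whose rewards depend on one unknown binary state. Higher actions are complementary to the high state. List the actions that an optimal policy uses as the belief rises from zero to one. We determine exactly which finite lists can occur when expected rewards are held fixed and the information carried by rewards is left free. For a sufficiently patient decision maker, a list can occur if and only if it begins with the lowest action, ends with the highest, and either contains a single switch or contains a third action. One patience threshold serves for all lists, and finitely many outcomes per action suffice. The locations of the switches are not free: we prove an explicit inequality that they satisfy for every discount factor and all information. Finally, in a patient duopoly with three varieties and monotone offers, the trading firm can change arbitrarily often as the belief rises.

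---

When a worker's performance in any job reveals the same underlying ability, assigning the worker to jobs is a bandit problem with dependent arms. The same is true of choosing among trials of one drug, or among the products of one brand. The Gittins index does not solve such problems, so applied work needs qualitative results about the optimal policy. The most basic question concerns order. If better workers have a comparative advantage in higher jobs, in what order are jobs assigned as the belief about a worker improves?

The working paper that prompted this one, cited here as [S], proposes an answer. Its Proposition 3 asserts that monotone, single-crossing expected rewards make the optimal action increase with the belief, however informative the actions are. That assertion is correct for two actions and incorrect for three. We give the complete answer to the same question.

Fix any expected rewards that satisfy the assumptions of [S]. Two restrictions on the order of optimal actions hold whatever the information. The order begins with action 1 and ends with action $N$. If no other action is ever used, there is only one switch. Our main result, Proposition 1, is that for a patient decision maker *there are no other restrictions*. For example, $1\,3\,1\,3$ is never the optimal order, while $1\,3\,1\,3\,2\,3$ and $1\,3\,2\,1\,3$ both can be. The construction uses finitely many rewards per action, with full support and monotone likelihood ratios, as in the many-signal model in the appendix of [S]. The number of possible rewards may depend on the order.

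The model does restrict *where* actions are used. Proposition 2 bounds the set of beliefs at which any action is optimal by an explicit ratio of regret to information. It needs no assumption on patience or information. In particular, the two extreme actions determine a cutoff that they respect approximately, whichever other actions are available.

Two literatures are closest. The first concerns two arms. Feldman (1962), Fabius and van Zwet (1970), Kelley (1974) and Keener (1985) obtain cutoff and monotonicity results, and Camargo (2007) allows many states. Our necessity argument reproves the two-state cutoff theorem of Kelley and Keener, using the classical device, also used in [S], of interchanging two experiments.

The second literature studies particular families of experiments. Eeckhout and Weng (2015) treat Brownian signals and Che and Mierendorff (2019) treat Poisson signals. Rieder and Wentges (1991) refute a conjectured interval structure for group sequential tests. We know of no earlier description of all the orders that can be optimal. Proposition 1 is in the spirit of the indeterminacy theorems of Debreu (1974) and Boldrin and Montrucchio (1986). Like the latter, we choose a value function first and build a problem around it. In our setting, however, expected rewards are given, beliefs must obey Bayes' rule, and only information can be chosen.

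## 1 Experimentation by a Single Decision Maker

### 1.1 Setup

The state is $L$ or $H$, and $p$ is the probability of $H$. In each of infinitely many periods the decision maker takes one of $N\ge2$ actions. Payoffs are discounted by $\delta\in(0,1)$ and normalized by $1-\delta$. Action $k$ has *static reward* $y(\theta,k)$, its expected reward in state $\theta$. We maintain the monotonicity and single-crossing assumptions of [S]:

$$y(H,k)>y(L,k),\qquad y(H,k+1)>y(H,k),\qquad y(L,k+1)<y(L,k).\tag{1}$$

Each use of action $k$ yields an outcome, independently over time given the state. Label an outcome by the posterior $\pi$ that it induces from the prior $1/2$. The *experiment* of action $k$ is then a distribution $F_k$ on $[0,1]$ with mean $1/2$. The outcome has law $2\pi F_k(d\pi)$ in state $H$ and $2(1-\pi)F_k(d\pi)$ in state $L$.

Call an experiment *finite* if its support is a finite subset of $(0,1)$ with at least two points. The mean of $\pi$ is then higher in state $H$ than in state $L$. Some increasing affine function of $\pi$ therefore has means $y(L,k)$ and $y(H,k)$, and we take it as the realized reward. Thus the decision maker learns from rewards alone, and higher rewards are better news.

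### 1.2 The Problem in Terms of Regret

Represent a belief by weights $x=(x_L,x_H)$, and extend functions of the belief to be homogeneous of degree one. The static regret of action $k$ is

$$c_k(x)=a_kx_L+b_kx_H,\qquad a_k=y(L,1)-y(L,k),\qquad b_k=y(H,N)-y(H,k).$$

By (1), $a_1=b_N=0$ and all other coefficients are positive. Expectations after action $k$ are given by

$$E_kf(x)=\int f\big(2(1-\pi)x_L,\,2\pi x_H\big)\,F_k(d\pi).$$

These operators commute, and they fix linear functions.

The optimal regret $R$ is the full-information payoff minus the optimal payoff. It is the unique continuous solution of

$$R=\min_kR_k,\qquad R_k=(1-\delta)c_k+\delta E_kR,\tag{2}$$

and the optimal actions are those attaining the minimum. The function $R$ is nonnegative and vanishes at $p=0$ and $p=1$. It is concave, being an infimum of linear functions.

We also need continuity in the data. For fixed continuous $f$, weak convergence of $F_k$ gives uniform convergence of $E_kf$ in $p$. Since (2) is a contraction, $R$ depends continuously, in the uniform norm, on $\delta$, the static rewards and the experiments.

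### 1.3 Characterization of the Possible Orders

A *word* is a finite sequence $w=w_1\cdots w_n$ of actions in which neighbors differ. A policy has *pattern* $w$ if there are cutoffs $0=p_0<p_1<\dots<p_n=1$ such that it takes action $w_i$ on $(p_{i-1},p_i)$. A word is *admissible* if $w_1=1$, $w_n=N$, and either $n=2$ or some letter differs from both $1$ and $N$.

**Proposition 1.** *Fix static rewards satisfying (1).*

*(i) For any discount factor and any experiments, if an optimal policy has pattern $w$, then $w$ is admissible.*

*(ii) There is $\bar\delta<1$, depending only on the static rewards, with the following property. For every $\delta\in[\bar\delta,1)$ and every admissible word $w$, there are finite experiments under which the optimal policy has pattern $w$ and is unique except at its cutoffs. With these experiments held fixed, the pattern survives small changes in $\delta$ and in the static rewards.*

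#### 1.3.1 Interpretation

Static rewards identify the actions used at the two ends of the belief interval. Beyond that, their ranking places no restriction on a patient decision maker's order of actions. A single interval on which a third job is assigned is compatible with any number of reversals between the lowest and highest jobs, on either side of it.

Some patience is necessary. The slope of $E_kR$ in $p$ lies in $[-a_N,b_1]$, so $R_1-R_N$ has slope at least $(1-2\delta)(a_N+b_1)$. For $\delta<1/2$, action $N$ therefore never precedes action 1.

The proof in [S] fails between its equations (33) and (35). There, indicators of the optimal intervals are taken outside an expectation, although they must be evaluated at the posterior.

A small example shows that the conclusion already fails with binary outcomes. Let $\delta=1/2$, $(a_k)=(0,\epsilon,1)$ and $(b_k)=(5/4,1,0)$. Let action 1 succeed with probability $2/3$ in state $H$ and $1/3$ in state $L$. First take $\epsilon=0$ and make actions 2 and 3 uninformative, so that $R\le\min(x_L,x_H)$.

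- At $x=(1,1)$ we have $R_1\le5/8+1/3<1$, and so $R_2=R_3=(1+R)/2>R$. Only action 1 is optimal.
- From $x=(16,1)$, the belief cannot exceed $1/2$ during the first five periods. Hence $R_1\ge1/8+31/32>1\ge R_2$, while $R_3\ge8$. Only action 2 is optimal.

Both comparisons persist when $\epsilon$ is small and positive and actions 2 and 3 are slightly informative.

#### 1.3.2 The Formal Argument: Necessity

Only action 1 is optimal at $p=0$, and only action $N$ at $p=1$. By continuity, $w_1=1$ and $w_n=N$.

Suppose no other letter occurs. Then $R=\min(R_1,R_N)$ everywhere, so $R$ is the optimal regret of the problem with only these two actions. Run value iteration for that problem from zero, and let $D_i$ be the difference $R_1-R_N$ at stage $i$. Then $D_1=(1-\delta)(c_1-c_N)$.

At stage $i$, the minimum equals both $R_1-D_i^+$ and $R_N-D_i^-$. Insert the first expression after action $N$ and the second after action 1. Since $E_1E_N=E_NE_1$,

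$$D_{i+1}=(1-\delta)^2(b_1x_H-a_Nx_L)+\delta E_ND_i^+-\delta E_1D_i^-.$$

By induction, every $D_i$ is nonincreasing in $x_L$ and nondecreasing in $x_H$, and so is the sum of the last two terms. In the limit, $R_1-R_N$ is therefore strictly increasing in $p$. Hence $w=1N$. Q.E.D.

#### 1.3.3 The Formal Argument: Sufficiency

We construct a regret function with two kinks. An intermediate action is optimal between the kinks, and the actions tie exactly on intervals beside them. We then break the ties to spell the word. The kinks allow us to prescribe the value of an action by solving a Volterra equation for its experiment.

**Step 1: Two reductions.** Let action $k$ run an experiment $\tilde F_k$ with probability $q_k\in(0,1]$, and otherwise return the uninformative outcome $1/2$. Write $\tilde E_k$ for the operator of $\tilde F_k$, and set

$$\lambda_k=1-\delta+\delta q_k,\qquad \delta_k=1-\frac{1-\delta}{\lambda_k},\qquad Q_k=\frac{1-\delta}{\lambda_k}c_k+\delta_k\tilde E_kR.$$

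Then $R_k-R=\lambda_k(Q_k-R)$. Thus (2) is equivalent to $R=\min_kQ_k$, with the same optimal actions.

Call a pattern *regular* if exactly one action is optimal away from the interior cutoffs, exactly two are optimal at each interior cutoff, and the functions $Q_k$ of those two are differentiable there with different slopes.

**Lemma 1.** *If the optimal policy has a regular pattern, it keeps that pattern, and remains unique off its cutoffs, under small changes in $\delta$ and the static rewards and weakly small changes in the $\tilde F_k$.*

*Proof.* The $Q_k$ are concave and vary continuously in the uniform norm. This settles all beliefs outside small neighborhoods of the cutoffs, and leaves only two candidate actions in each neighborhood.

If concave functions converge uniformly to a function differentiable at $p$, their one-sided derivatives at any points tending to $p$ converge to its derivative. The difference between the two candidates therefore remains strictly monotone in a small enough neighborhood. Q.E.D.

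Finite experiments are weakly dense, so it suffices to obtain each word as a regular pattern with arbitrary $\tilde F_k$.

For $w=1N$, take every $q_k=1$, let actions 1 and $N$ reveal the state, and make the others uninformative. For $\delta$ near one, $R=(1-\delta)\min(c_1,c_N)$ is below every intermediate $c_k$, and the pattern is regular. From now on, fix an intermediate action $j$ and consider the admissible words containing it.

The second reduction is a change of variables. For $\eta,\sigma_L,\sigma_H>0$, write

$$x(u)=(\sigma_Le^{-\eta u},\,\sigma_He^{\eta u}),\qquad u\in\mathbb R.$$

For a function $\nu$ on $\mathbb R$, write

$$(\nu f)(u)=\int f(u+s)\nu(s)\,ds,\qquad \hat\nu(z)=\int e^{zs}\nu(s)\,ds.$$

Call $\nu$ a *kernel* if $\nu\ge0$ and $\hat\nu(\pm\eta)<1$. A *design* consists of kernels $\nu_k$ and costs $C_k(u)=t_kc_k(x(u))$, with arbitrary constants $t_k>0$.

Let $X$ be the space of continuous $f$ with $f(u)/\cosh\eta u\to0$ as $|u|\to\infty$, normed by $\sup|f|/\cosh\eta u$. The map $f\mapsto\min_k(C_k+\nu_kf)$ is a contraction of $X$, with modulus at most $\max_k\hat\nu_k(\pm\eta)$. Let $W$ be its fixed point. The *gap* of action $k$ is

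$$\gamma_k=C_k+\nu_kW-W.$$

Conversely, if some $W\in X$ gives nonnegative gaps whose zero sets cover $\mathbb R$, it is the fixed point.

**Lemma 2.** *Given a design, let $t=\min_kt_k$. If $1-(1-\delta)t_k/t\ge\hat\nu_k(\pm\eta)$ for all $k$, there are $q_k$ and $\tilde F_k$ such that*

$$Q_k(x(u))=\frac{1-\delta}{t}\,(C_k+\nu_kW)(u).$$

*Proof.* Choose $q_k$ so that $\lambda_k=t/t_k$. The hypothesis says that $\delta_k\ge\hat\nu_k(\pm\eta)$. Let $\tilde F_k$ produce a signal $s$ with density $e^{-\eta s}\nu_k(s)/\delta_k$ in state $L$ and $e^{\eta s}\nu_k(s)/\delta_k$ in state $H$. With the remaining probability, let it reveal the state.

Define $R$ by $R(x(u))=(1-\delta)W(u)/t$, with $R=0$ at degenerate beliefs. It is continuous because $W\in X$. By homogeneity, $\delta_k\tilde E_kR=(1-\delta)\nu_kW/t$. This gives the displayed formula and $R=\min_kQ_k$, so $R$ is the optimal regret. Q.E.D.

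**Step 2: The function $W$ and the extreme actions.** Put $\kappa=1/20$ and write $\partial=d/du$. We shall fix a real number $\tau$, then a small $\zeta>0$, and finally a small $\eta$. Limits in Steps 2–5 are taken as $\eta\to0$.

Define three smooth functions. The first is

$$W_+(u)=\alpha e^{-\eta u}-\frac{e^{-2\eta u}}{3\eta^2},\qquad \alpha=\frac2{3\eta^2}+\frac\tau\eta.$$

The second solves $(\eta^2-\partial^2)W_0=\frac34e^{-2\eta u}$, with $W_0=W_+$ and $W_0'=W_+'+2\kappa$ at $u=\frac12$. The third is

$$W_-(u)=\beta e^{\eta u}-\frac{m\,e^{2\eta u}}{3\eta^2},$$

where $\beta$ and $m$ are determined by $W_-=W_0$ and $W_-'=W_0'+\kappa$ at $u=-\frac12$.

Let $W$ equal $W_0$ on $J_0=[-\frac12,\frac12]$, $W_-$ to its left, and $W_+$ to its right. Then $W\in X$. The measure $\mu=(\eta^2-\partial^2)W$ has an atom $\kappa$ at $-\frac12$ and an atom $2\kappa$ at $\frac12$. On the three intervals, from left to right, its density is

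$$me^{2\eta u},\qquad \tfrac34e^{-2\eta u},\qquad e^{-2\eta u}.$$

Uniformly on bounded sets, $\eta^2W_+\to\frac13$ and $W_+'\to-\tau-\frac23u$. The difference $W_0-W_+$ does not depend on $\tau$, and it converges together with its derivatives. Evaluate the identities

$$me^{2\eta u}=3\eta^2W_--3\eta W_-',\qquad \beta e^{\eta u}=2W_--W_-'/\eta,\qquad \alpha e^{-\eta u}=2W_++W_+'/\eta,$$

the first two at $-\frac12$ and the third at $\frac12$. They give

$$m\to1,\qquad \eta^2\beta\to\tfrac23,\qquad \beta/\alpha=1+(3\tau+d_0)\eta+o(\eta),\tag{3}$$

where $d_0$ does not depend on $\tau$.

For $r>2\eta$, integration by parts gives

$$(r^2-\eta^2)\int e^{-ru}(W-W_-)\,du=\int e^{-ru}\big(me^{2\eta u}du-\mu(du)\big).$$

Locally uniformly in $r>0$, the right side tends to

$$e^{r/2}\Big[\frac{1-e^{-r}}{4r}-\kappa-2\kappa e^{-r}\Big].$$

The bracket tends to $\frac14-3\kappa>0$ as $r\to0$, and to $-\kappa$ as $r\to\infty$. Being analytic, it has an isolated zero at which it changes sign. The same argument applies to $W-W_+$, with the two atoms interchanged. We can thus choose $r_+$ and $r_-$, converging to positive limits independent of $\tau$, such that

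$$\int e^{-r_+u}(W-W_-)\,du=0,\qquad \int e^{r_-u}(W-W_+)\,du=0.\tag{4}$$

Define

$$\nu(s)=\frac{r_+^2-4\eta^2}{r_++r_-}\,e^{-r_+s}\quad(s>0),\qquad \nu(s)=\frac{r_-^2-4\eta^2}{r_++r_-}\,e^{r_-s}\quad(s<0).$$

Direct calculation gives

$$1-\hat\nu(z)=\frac{4\eta^2-z^2}{(r_+-z)(r_-+z)}.\tag{5}$$

So $\nu$ is a kernel, $1-\hat\nu(\pm\eta)$ is of exact order $\eta^2$, and $\hat\nu(\pm2\eta)=1$.

By (4), $\nu W=\nu W_-$ for $u\le-\frac12$ and $\nu W=\nu W_+$ for $u\ge\frac12$. Hence $W-\nu W$ equals $h_1e^{\eta u}$ on the first half-line and $h_Ne^{-\eta u}$ on the second, where

$$h_1=\frac{3\eta^2\beta}{(r_+-\eta)(r_-+\eta)},\qquad h_N=\frac{3\eta^2\alpha}{(r_++\eta)(r_--\eta)}.$$

Give actions 1 and $N$ the kernel $\nu$ and the costs $C_1=h_1e^{\eta u}$ and $C_N=h_Ne^{-\eta u}$. By (3), we can fix $\tau$ so that $h_1/h_N=1+o(\eta)$. Then

$$C_1-C_N=2h\sinh\big(\eta(u-u^*)\big),\qquad u^*\to0,\tag{6}$$

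where $h=\sqrt{h_1h_N}$ has a positive limit.

The gap $\gamma_1$ is zero for $u\le-\frac12$ and equals $C_1-C_N>0$ for $u\ge\frac12$. Inside $J_0$, (5) gives

$$-\gamma_1''+(r_+-r_-)\gamma_1'+r_+r_-\gamma_1=3\eta^2\beta e^{\eta u}-(4\eta^2-\partial^2)W\;\longrightarrow\;2-\tfrac74>0.$$

This rules out a nonpositive interior minimum. Thus $\gamma_1\ge0$, with zero set exactly $(-\infty,-\frac12]$. In the same way $\gamma_N\ge0$, with zero set exactly $[\frac12,\infty)$.

**Step 3: The intermediate action.** Let $\zeta\le\kappa/10$, and define

$$J_-=[-\tfrac12-\zeta,-\tfrac12],\qquad J_+=[\tfrac12,\tfrac12+\zeta].$$

Let $T$ be the closed middle third of $J_-$. We construct action $j$ so that $\gamma_j\ge0$, with zero set $T\cup J_0$.

Choose a smooth $\varphi\ge0$ on $[0,\zeta]$ with zero set $\{0\}\cup[\zeta/3,2\zeta/3]$ and with

$$\varphi'(0)=\kappa,\qquad \varphi'(\zeta)\ge0,\qquad \varphi''\le\tfrac1{10}.$$

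To obtain it, take a smooth nonnegative function that vanishes exactly on the middle third, is constant near 0, and is nondecreasing on the last third. Scale it down. Then replace its initial portion by a concave rise from zero with initial slope $\kappa$.

For $v\in[0,\zeta]$, put

$$\Gamma(v)=(W_0-W_-)(-\tfrac12-v),\qquad \Delta(v)=(W_+-W_0)(\tfrac12-v).$$

Both vanish at 0. Also $\Gamma'(0)=\kappa$, $\Delta'(0)=2\kappa$, $\Gamma''\to\frac14$ and $\Delta''\to-\frac14$. Let $\vartheta$ solve the Volterra equation

$$2\kappa\,\vartheta(v)+\int_0^v\Delta''(v-s)\vartheta(s)\,ds=\Gamma''(v)-\varphi''(v).\tag{7}$$

The solution is smooth. Since $\Delta''<0$, every term of its Neumann series is nonnegative, so $\vartheta\ge(\Gamma''-\varphi'')/(2\kappa)\ge1$. Integrating (7) gives $(2\kappa-\zeta)\int\vartheta\le\kappa+\zeta$, and hence $\int\vartheta<3/5$. This bound is the reason for making the kinks unequal.

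Set $\nu_j(1+v)=\vartheta(v)$ for $v\in[0,\zeta]$. On $[2,3]$, let $\nu_j$ be the positive constant that makes $\hat\nu_j(-2\eta)=\frac34$. Let it vanish elsewhere. Its mass and $\hat\nu_j(\pm\eta)$ all tend to $\frac34$, so it is a kernel.

Define $C_j=W_0-\nu_jW_+$. Then $(\eta^2-\partial^2)C_j=0$, so $C_j$ is a combination of $e^{-\eta u}$ and $e^{\eta u}$. Both coefficients are positive, because $\eta^2C_j(0)\to\frac1{12}$ while $C_j'(0)$ stays bounded. Choose $\sigma_L$ and $\sigma_H$ so that $C_j(u)=c_j(x(u))$. Since $a_1=b_N=0$, the costs $C_1$ and $C_N$ have the form required of a design for any such choice.

The gap is

$$\gamma_j=W_0-W+\nu_j(W-W_+),$$

and its last term vanishes for $u\ge-\frac12$. We check it region by region.

- On $J_0$ it is zero.
- To the right of $J_0$ it equals $W_0-W_+$. This starts at zero with slope $2\kappa$ and satisfies $(\partial^2-\eta^2)\gamma_j>0$. It is therefore positive and increasing.
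- At $u=-\frac12-v\in J_-$ it equals $\Gamma(v)-\int_0^v\Delta(v-s)\vartheta(s)\,ds$. This is $\varphi(v)$, by (7) and the initial values.

It remains to consider $u=-\frac12-v$ with $v>\zeta$. Writing $\mu_{ac}$ for the density of $\mu$, we have

$$(\partial^2-\eta^2)\gamma_j=\big[\mu_{ac}-\nu_j\mu_{ac}\big](u)-\kappa\nu_j(v)-2\kappa\nu_j(1+v).$$

Uniformly in $u<-\frac12$ and $s\in[1,3]$, we have $\mu_{ac}(u+s)\le(1+o(1))\mu_{ac}(u)$. The bracket is thus positive throughout, and it exceeds $\frac15$ for $v\le1$. The last two terms vanish for $\zeta<v<1$, and their total integral is less than $3\kappa$ in absolute value.

As a function of $v$, the gap is $C^1$, and it is positive with nonnegative slope at $v=\zeta$. Its slope at $v=1$ is then at least $(1-\zeta)/5>3\kappa$. The slope therefore stays positive for all larger $v$, and so does the gap.

**Step 4: Adjusting one action.** Adding a signed function $\xi$ to a kernel, with $W$ held fixed, adds $\xi W$ to the gap. We show that $\xi W$ can be prescribed on a half-line.

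The operator $P=(\partial-\eta)(\partial-2\eta)$ annihilates $W_-$. Hence $PW$ consists of atoms $-\kappa$ at $-\frac12$ and $-2\kappa$ at $\frac12$, together with a density supported on $[-\frac12,\infty)$. This density is bounded uniformly in $u$ and in small $\eta$. On $J_0$ this follows from Step 2, and to the right of $J_0$ the density is $6\eta^2\alpha e^{-\eta u}-4e^{-2\eta u}$.

For smooth, compactly supported $g$, put $\xi(s)=-\kappa^{-1}(Pg)(-\frac12-s)$. Because $(Pg)*W=g*(PW)$,

$$(\xi W)(u)=g(u)+2g(u-1)+\int_0^\infty g(u-v)\psi(v)\,dv,\tag{8}$$

with $\psi$ uniformly bounded. Integration by parts also shows that $|\hat\xi(\pm\eta)|=O(\eta^2\sup|g|)$ when $g$ is supported in $[-2,2]$.

**Lemma 3.** *Let $f$ be smooth and supported in $[d_1,1]$, where $-1\le d_1<d<d_2\le2$. There is a smooth $g$ supported in $[d_1,d_2]$ such that $\xi W=f$ on $(-\infty,d]$. Moreover, $\sup|g|$ and $\sup|\xi W|$ are at most a fixed constant times $\sup|f|$, and $\sup|\xi|$ is at most $\|f\|_{C^2}$ times a constant depending only on $d_2-d$.*

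*Proof.* Use the norm $\sup e^{-Mu}|g(u)|$. The right side of (8) is the identity plus an operator of norm at most $2e^{-M}+\sup|\psi|/M$, which is below $\frac12$ for large $M$. That operator commutes with differentiation and preserves the property of vanishing on $(-\infty,d_1]$.

The Neumann series therefore gives a smooth solution with right side $f$. On $[-1,2]$, each derivative of the solution is bounded by a constant times the supremum of the same derivative of $f$. Multiply the solution by a smooth function with values in $[0,1]$ that equals one up to $d$ and zero from $d_2$ on. Since (8) involves only values of $g$ at or below $u$, equality is retained for $u\le d$. The bounds follow. Q.E.D.

There is a *mirror version*, based on $(\partial+\eta)(\partial+2\eta)$ and the atom at $\frac12$. It prescribes $\xi W$ on a right half-line. In it, $\xi$ is supported in $\frac12-\operatorname{supp}g$, and the term $2g(u-1)$ becomes $\frac12g(u+1)$.

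**Step 5: Creating ties.** Let $\chi$ be smooth, with values in $[0,1]$, supported where $|u-\frac12|\le2\zeta$, and equal to one exactly where $|u-\frac12|\le\zeta$. Apply Lemma 3 to $f=\chi\cdot(C_N-C_1)$, with

$$d_1=\tfrac12-2\zeta,\qquad d=\tfrac12+3\zeta,\qquad d_2=\tfrac12+4\zeta.$$

Replace the kernel of action 1 by $\nu+\xi$. For fixed $\zeta$, (6) gives $\sup|\xi|=O(\eta)$ and $\hat\xi(\pm\eta)=O(\eta^3)$. So for small $\eta$, $\nu+\xi$ is a kernel that is bounded away from zero on bounded sets.

For $u\le d$, the new gap is $(1-\chi)\gamma_1+\chi\gamma_N$. It is nonnegative, with zero set $(-\infty,-\frac12]\cup J_+$.

For $u>d$ we need an estimate. By (6), $\sup|f|\le1.1h\eta$. The interval $[d_1,d_2]$ has length $6\zeta$, so the delayed term in (8) vanishes on it. Before it is cut off, the solution therefore differs from $f$ on that interval by at most $K\zeta h\eta$. Here and below, $K$ denotes constants independent of $\zeta$ and $\eta$. Using (8) again, we obtain

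$$|\xi W(u)|\le h\eta\,\Big(K\zeta+2.2\cdot\mathbf 1\{u\ge\tfrac32-2\zeta\}\Big)\qquad(u>d).$$

By (6), the old gap is at least $0.9h\eta$ for $u\ge\frac12$, and at least $2.9h\eta$ for $u\ge\frac32-2\zeta$. For small $\zeta$, the new gap is thus at least $h\eta/2$ on $(d,\infty)$.

Make the mirror adjustment to action $N$ near $-\frac12$, again starting from the gaps of Step 2. The same estimate applies, with a smaller delayed term. Now fix $\zeta$, and then $\eta$, small enough for all the preceding statements and for $|u^*|<\frac14$.

For each $k\notin\{1,j,N\}$, use the adjusted kernels to define

$$(C_k,\nu_k)=\omega_k(C_1,\nu_1)+(1-\omega_k)(C_N,\nu_N),$$

where $\omega_k\in(0,1)$ makes $C_k$ proportional to $c_k(x(u))$. Then $\gamma_k=\omega_k\gamma_1+(1-\omega_k)\gamma_N$.

All gaps are now nonnegative, with zero sets

$$Z_1=(-\infty,-\tfrac12]\cup J_+,\qquad Z_N=J_-\cup[\tfrac12,\infty),\qquad Z_j=T\cup J_0,$$

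and $Z_k=J_-\cup J_+$ for the remaining actions. These sets cover $\mathbb R$, so $W$ is the fixed point of this design. Each gap is bounded away from zero on the points at any fixed positive distance or more from its zero set.

Each kernel has bounded variation, with $\int\cosh(\eta s)\,|d\nu_k(s)|<\infty$. For $f\in X$, the function $\nu_kf$ is therefore $C^1$, with

$$(\nu_kf)'(u)=-\int f(u+s)\,d\nu_k(s).\tag{9}$$

The word has played no part so far, except through the letter $j$.

**Step 6: Spelling the word.** Let $w_i$ be the last occurrence of $j$ in $w$. Choose cutoffs $u_1<\dots<u_{n-1}$ with $u_{i-1}=-\frac12$ and $u_i=\frac12$. Place all earlier cutoffs in the interior of $T$, and all later ones in the interior of $J_+$. Put $u_0=-\infty$ and $u_n=\infty$.

Let $S_k$ be the union of the closed intervals from $u_{l-1}$ to $u_l$ with $w_l=k$. These sets cover $\mathbb R$, and $S_k\subset Z_k$.

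Choose smooth $f_k\ge0$, supported in $[-1,1]$, that vanish on $S_k$ and are positive on $Z_k\setminus S_k$. Make each $f_k$ monotone on either side of every endpoint of $S_k$, close to that endpoint. Take the support of $f_j$ inside the interior of $J_-$. Obtain $\xi_k$ as follows.

- For $k\notin\{j,N\}$, use Lemma 3 to get $\xi_kW=f_k$ on $(-\infty,1]$.
- For $k=N$, use the mirror version on $[-1,\infty)$.
- For $k=j$, use the mirror version on a right half-line containing $T$ in its interior, with $g$ supported in the interior of $J_-$. Then $\xi_j$ is supported in $(1,1+\zeta)$, where $\nu_j\ge1$.

Replace $\nu_k$ by $\nu_k+\epsilon\xi_k$. For small $\epsilon>0$ these are kernels. On the indicated half-line, the new gap is $\gamma_k+\epsilon f_k$. Off it, the old gap is bounded away from zero and $\xi_kW$ is bounded. The new gap is thus nonnegative, with zero set exactly $S_k$. So $W$ is still the fixed point, and the pattern is $w$.

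Let $D_l=\gamma_{w_l}-\gamma_{w_{l+1}}$. By (9) it is $C^1$. We claim that $D_l'\ge0$ near $u_l$. At $u_l=\pm\frac12$, the derivative equals the size of the kink of $W$, which is positive. Near any other cutoff, $D_l=\epsilon(f_{w_l}-f_{w_{l+1}})$, which is nondecreasing by construction.

**Step 7: Making the pattern regular.** Fix the design of Step 6 and let $\omega>0$. At each cutoff, at least one of the two adjacent actions differs from $j$. We can therefore choose smooth $\tilde f_k$, supported in $[-1,1]$, with $\tilde f_j=0$ and $\sup|\tilde f_k|\le\omega$, such that

$$(\tilde f_{w_l}-\tilde f_{w_{l+1}})'=1$$

on an open interval $U_l$ around each $u_l$. Shrink these intervals so that their closures are disjoint and $D_l'\ge0$ on $U_l$.

Lemma 3 gives $\tilde\xi_k$, with $\tilde\xi_j=0$, such that $\tilde\xi_kW=\tilde f_k$ on $[-1,1]$ and $\sup|\tilde\xi_kW|\le K\omega$. Consider the kernels $\nu_k^\epsilon=\nu_k+\epsilon\tilde\xi_k$, for a new small $\epsilon$, and let $W^\epsilon$ be their fixed point.

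In the following bounds, $K'$ depends on the fixed design. It does not depend on $\omega$, provided $\epsilon$ is small enough given $\omega$. The contraction property gives $\|W^\epsilon-W\|_X\le K'\epsilon\omega$. On $[-1,1]$, the new difference of gaps is

$$D_l^\epsilon=D_l+\epsilon(\tilde f_{w_l}-\tilde f_{w_{l+1}})+(\nu^\epsilon_{w_l}-\nu^\epsilon_{w_{l+1}})(W^\epsilon-W).$$

By (9), the derivative of the last term is at most $K'\epsilon\omega$ in absolute value, after enlarging $K'$. Fix $\omega<1/(2K')$. Then $(D_l^\epsilon)'\ge\epsilon/2$ on $U_l$.

Outside the $U_l$, every action other than the designated one had a gap of at least a positive constant times $\cosh\eta u$. At infinity this follows from $a_k>0$ for $k\ne1$ and $b_k>0$ for $k\ne N$. The same bound holds on $U_l$ for actions other than $w_l$ and $w_{l+1}$. All these actions remain suboptimal for small $\epsilon$. Hence each $U_l$ contains exactly one switch, and the two slopes differ there.

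Lemma 2 now gives a bandit with regular pattern $w$, and Lemma 1 gives finite experiments and the stated robustness.

Finally, Steps 6 and 7 leave the $t_k$ unchanged and alter $\hat\nu_k(\pm\eta)$ as little as we please. The hypothesis of Lemma 2 can therefore be met above a threshold that does not depend on the word. Take the largest threshold over the finitely many choices of $j$ and over the case $w=1N$. This proves Proposition 1. Q.E.D.

### 1.4 Restrictions on the Location of Actions

The construction places all its switches in a narrow range of beliefs. We now show that the locations of the switches cannot be prescribed freely, even if static rewards may be chosen as well.

Let $A_k=\int2\sqrt{\pi(1-\pi)}\,F_k(d\pi)$ be the Hellinger affinity between the two outcome distributions of action $k$. Define

$$I_k=1-\delta A_k,\qquad \rho_k=c_k/I_k.$$

The ratio $\rho_k$ measures static regret per unit of information. Related ratios underlie the regret bounds of Russo and Van Roy (2018) and, with discounting, Hirling, Nicoletti and Celani (2025). Here the ratio restricts the exactly optimal policy.

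Parametrize beliefs by the log odds $\ell$, evaluating homogeneous functions at $(e^{-\ell/2},e^{\ell/2})$. Let $O_k$ be the set of $\ell$ at which action $k$ is optimal.

**Proposition 2.** *Under (1), for every discount factor, all experiments and every action $k$,*

$$\int_{O_k}\rho_k\,d\ell\;\le\;2\int_{\mathbb R}\min_l\rho_l\,d\ell.$$

*Proof.* We first bound $R$. Let

$$\Psi(x)=\min(x_L,x_H)\Big(1+\tfrac12\big|\log(x_H/x_L)\big|\Big),$$

extended by zero to degenerate beliefs. We claim that, for every $k$,

$$\Psi-\delta E_k\Psi\ge I_k\min(x_L,x_H).\tag{10}$$

By homogeneity and symmetry, it suffices to consider $x=(e^{-r},e^r)$ with $r\ge0$. For all weights $z$,

$$\Psi(z)\le e^{-r}\sqrt{z_Lz_H}+rz_L.$$

To see this, take $z=(e^{-s},e^s)$. For $s\ge0$ the inequality reads $1+s-r\le e^{s-r}$. For $s<0$ it follows from $\Psi(z)\le1\le e^{-r}+r$. Taking expectations gives $E_k\Psi(x)\le(A_k+r)e^{-r}$. Since $\Psi(x)=(1+r)e^{-r}$, (10) follows.

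The function $\min_l\rho_l$ is concave and piecewise linear, and it vanishes at degenerate beliefs. It is therefore a finite sum of terms $\min(\alpha_ix_L,\beta_ix_H)$ with positive coefficients, one for each kink. Put $\bar\Psi(x)=\sum_i\Psi(\alpha_ix_L,\beta_ix_H)$.

Each $E_k$ commutes with rescaling the coordinates, so (10) gives $\bar\Psi-\delta E_k\bar\Psi\ge I_k\min_l\rho_l$. For an action attaining this minimum, the right side is $c_k$. The Bellman operator in (2) thus does not increase $(1-\delta)\bar\Psi$, and so $R\le(1-\delta)\bar\Psi$. Because $\int(1+|r|)e^{-|r|}dr=2\int e^{-|r|}dr$, we obtain

$$\int R\,d\ell\le2(1-\delta)\int\min_l\rho_l\,d\ell<\infty.\tag{11}$$

Next, an outcome $\pi\in(0,1)$ shifts $\ell$ by a constant and multiplies the weights by $2\sqrt{\pi(1-\pi)}$. Revealing outcomes contribute zero regret. Hence $\int E_kR\,d\ell=A_k\int R\,d\ell$.

By concavity, $R-\delta E_kR\ge0$ everywhere. On $O_k$ it equals $(1-\delta)c_k$. Therefore

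$$(1-\delta)\int_{O_k}c_k\,d\ell\le\int(R-\delta E_kR)\,d\ell=I_k\int R\,d\ell.$$

Combining this with (11) proves the result. Q.E.D.

**Corollary 1.** *Under (1), let $\ell^*=\log\big(a_NI_1/(b_1I_N)\big)$. Then*

$$\int_{O_1}e^{(\ell-\ell^*)/2}\,d\ell\le8,\qquad \int_{O_N}e^{-(\ell-\ell^*)/2}\,d\ell\le8.$$

*Proof.* Up to a common factor, $\rho_1=e^{(\ell-\ell^*)/2}$ and $\rho_N=e^{-(\ell-\ell^*)/2}$. The minimum of these two functions integrates to 4. Apply Proposition 2. Q.E.D.

The cutoff $\ell^*$ involves only $\delta$ and the two extreme actions. Whatever intermediate actions are added, the log odds above $\ell^*+t$ at which action 1 is optimal have total length at most $8e^{-t/2}$. The same bound holds for action $N$ below $\ell^*-t$.

Multiplying the two inequalities eliminates all parameters:

$$\Big(\int_{O_1}e^{\ell/2}d\ell\Big)\Big(\int_{O_N}e^{-\ell/2}d\ell\Big)\le64.$$

For example, no problem in our class makes action $N$ optimal throughout $[-1,0]$ and action 1 optimal throughout $[9,10]$.

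## 2 Experimentation in a Duopoly

In the market model of [S], two firms compete in prices for one consumer, and each offers one of its varieties in every period. Proposition 4 of [S] describes the equilibrium allocation by two planning problems. First, each firm offers a variety that is optimal in the bandit consisting of its own varieties. Second, the traded variety is optimal for a planner who is restricted, at every belief, to the two varieties on offer. We take these planning problems as the definition of the market allocation.

**Proposition 3.** *Fix static rewards for three varieties satisfying (1). Let firm A sell varieties 1 and 3, and let firm B sell variety 2. For all $\delta$ sufficiently close to one and every $n\ge1$, there are finite experiments under which:*

- *firm A's offer is increasing in the belief;*
- *the market allocation is efficient;*
- *the traded variety has pattern $1\,2\,1\,2\cdots1\,2\,3$, with $n$ occurrences of variety 2.*

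*Proof.* Take $j=2$ and use the design of Steps 2 and 3, without the adjustments of Step 5. Its zero sets are $(-\infty,-\frac12]$, $T\cup J_0$ and $[\frac12,\infty)$. They contain the sets $S_k$ needed for this word. Steps 6 and 7 and Lemmas 1 and 2 therefore apply, and they make the word the pattern of the efficient policy. The perturbations can be taken so small that the last interval of variety 2 contains $[-\frac14,\frac14]$.

Before these perturbations, varieties 1 and 3 have the same kernel. In firm A's own problem, the choice between them is thus decided by $C_1-C_3$. By (6), variety 1 is strictly preferred at $u=-\frac14$ and variety 3 at $u=\frac14$. Small perturbations preserve both preferences. By the two-action argument of Section 1.3.2, firm A then follows a cutoff rule, with its cutoff in $(-\frac14,\frac14)$.

The efficient variety is consequently on offer at every belief. The efficient value function solves the restricted planner's Bellman equation, and the two policies coincide off the cutoffs. Q.E.D.

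Thus the trading firm changes $2n$ times as the belief rises, although each firm's offer is monotone and the market is efficient.

## 3 Conclusion

For two-state bandits with fixed complementary rewards and a patient decision maker, we have found every finite order in which actions can be optimal. Apart from the endpoints, the only restriction is the classical one for two actions, and it disappears as soon as a third action is used. A prediction that jobs, trial phases or product varieties form a ladder must therefore rest on an assumption about information or about impatience. Proposition 2 gives a prediction that requires neither.

Our patience threshold is not sharp, and our construction does not bound the number of outcomes. We do not determine which words occur when every action has only two outcomes.

## References

[S] The source paper: a working paper on bandits with dependent arms and complementarity between states and actions, Federal Reserve Bank of Minneapolis. The copy used has no title page. Its self-citations point to Kehoe and Pastorino.

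Boldrin, M., and L. Montrucchio (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* 40.

Camargo, B. (2007). Good news and bad news in two-armed bandits. *Journal of Economic Theory* 135.

Che, Y.-K., and K. Mierendorff (2019). Optimal dynamic allocation of attention. *American Economic Review* 109.

Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics* 1.

Eeckhout, J., and X. Weng (2015). Common value experimentation. *Journal of Economic Theory* 160.

Fabius, J., and W. R. van Zwet (1970). Some remarks on the two-armed bandit. *Annals of Mathematical Statistics* 41.

Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics* 33.

Hirling, A., G. Nicoletti, and A. Celani (2025). Information-directed sampling for bandits: a primer. arXiv:2512.20096.

Keener, R. (1985). Further contributions to the "two-armed bandit" problem. *Annals of Statistics* 13.

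Kelley, T. A. (1974). A note on the Bernoulli two-armed bandit problem. *Annals of Statistics* 2.

Rieder, U., and P. Wentges (1991). On Bayesian group sequential sampling procedures. *Annals of Operations Research* 32.

Russo, D., and B. Van Roy (2018). Learning to optimize via information-directed sampling. *Operations Research* 66.
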